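# What Does a Spline Likelihood Learn from Biobank Surrogates without True Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

In biobank studies the disease status is often unobserved, and its dependence on a genetic risk score must be learned from error-prone surrogates. Liu, Wang and Hong (2024) guard against misspecification by fitting this dependence with an undersmoothed spline. The limiting nonparametric model is only set-identified, yet the fit returns a point. We determine how that point is chosen.

We treat a scalar score, finite-valued surrogates, a smooth nonconstant risk, and the global maximizer of the composite likelihood over a compact parameter space with the truth in its interior. The spline has order $r\ge2$ and $J$ equal cells, where $J\to\infty$ and $J\le N^{1-c}$ for sample size $N$ and some $c>0$. Along the identified set, the profile likelihood is asymptotically a sum of five explicit terms. For $J\ll N^{1/(2r)}$, the estimator approaches the models with the smoothest logit. For $N^{1/(2r)}\ll J\ll N^{1/2}$, its limit points maximize a centered Gaussian field, whose form changes at $N^{1/(2r-1)}$ and $N^{1/3}$. For $J\gg N^{1/2}$, it approaches the maximizers of a Bartlett-type correction.

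In the recommended range $N^{1/4}\ll J\ll N^{1/2}$, the estimated logistic coefficients are inconsistent at every such truth for which score and disease are correlated. In the same range, a likelihood ratio set estimates the identified set consistently.

**Keywords:** Surrogate outcomes; Partial identification; Sieve likelihood; Undersmoothing; Phase transition; Bartlett correction.

## 1 Introduction

### 1.1 Background

Biobanks linked to health records contain billing codes, laboratory values and some chart reviews, none of which is the true disease status. If these surrogates depend on genotype only through the disease, a latent class likelihood can be fitted without any true label. Hong et al. (2019) do so with a parametric risk model. The TUBE method of Liu et al. (2024) replaces that model by a spline logit, imputes the disease status, and projects the imputations on a working logistic model. Its theory takes the spline dimension between $N^{1/4}$ and $N^{1/2}$.

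An affine change of the risk curve can be offset exactly by a change in the error rates. A spline space is not closed under the corresponding change of the logit, so the sieve likelihood still distinguishes models that the data distribution does not. We ask which of them it prefers.

### 1.2 Problem setup

Let $G\in[0,1]$ be a risk score with density $\mu$. The unobserved status $Y\in\{0,1\}$ satisfies
$$\Pr(Y=1\mid G)=g\{f^*(G)\},\qquad g(u)=1/\{1+\exp(-u)\}.$$
The surrogates $S_1,\dots,S_p$ take finitely many values and satisfy $(S_1,\dots,S_p)\perp G\mid Y$. They may depend on each other arbitrarily. Put $\lambda^*_{jy}(s)=\Pr(S_j=s\mid Y=y)$.

Surrogate $j$ is recorded when $\delta_j=1$. The vector $(\delta_j)$ is independent of all other variables, and $\Pr(\delta_j=1)>0$ is fixed. We observe $N$ independent copies of $(G,O)$, where $O=(\delta_j,\delta_jS_j)_{j\le p}$. The composite log-likelihood is
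$$\mathcal C(\lambda,f)=\sum_{i=1}^N\sum_{j=1}^p\delta_{ij}\log\Big[\lambda_{j0}(S_{ij})\{1-g(f(G_i))\}+\lambda_{j1}(S_{ij})\,g(f(G_i))\Big].\tag{1}$$

Let $\mathbb S$ be the space of $C^{r-2}$ splines of degree less than $r$ on $J$ equal cells. Let $\mathbb S(M)$ consist of those whose B-spline coefficients lie in $[-M,M]$. Fix one value of $S_1$, called 1, and write
$$\theta=(a,b)=(\lambda_{10}(1),\lambda_{11}(1))$$
for its false and true positive rates. For fixed $c_0,M>0$, call $(\lambda,f)$ *feasible* if each $\lambda_{jy}$ is a probability vector with entries at least $c_0$, $a\le b$, and $f\in\mathbb S(M)$. Let $(\hat\lambda,\hat f)$ maximize (1) over this set. Let $\mathrm{pl}(\theta)$ be the maximum with $\theta$ held fixed.

Let $\hat Y_{ij}$ be the fitted probability of $Y_i=1$ given $(S_{ij},G_i)$. Let $\hat\beta_j$ be the logistic regression coefficients of $\hat Y_{ij}$ on $(1,G_i)$ among subjects with $\delta_{ij}=1$. The estimator $\hat\beta$ is any convex combination of the $\hat\beta_j$, possibly data dependent. Its target $\bar\beta$ is the vector of population logistic regression coefficients of $Y$ on $(1,G)$.

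**Remark 1.** Suppose the health record features are discrete and TUBE's fitted phenotyping score separates their values. Its Stage II objective is then (1) with $p=2$, the surrogates being the feature vector and the chart label. Its Stage III estimator is $\hat\beta$.

### 1.3 Related literature and our contribution

The lack of identification is known. Hall and Zhou (2003) found it in two-component mixtures with two conditionally independent variables. Henry et al. (2014) characterized the identified set when a covariate shifts the mixing weights, and Section 2.1 adapts their description. For a linear logit, Duan et al. (2021) give necessary and sufficient conditions for point identification.

The closest general theory is that of Chen et al. (2011). It covers set consistency of sieve maximum likelihood and likelihood ratio inference under partial identification, but does not say where in the set the estimator falls. Random limits are known in unidentified and weakly identified parametric models (Phillips, 1989; Andrews and Cheng, 2012). An explicit penalty is known to select a minimum-norm solution (Florens et al., 2011). In identified profile problems, $N^{1/3}$ appears as a critical dimension (Andresen and Spokoiny, 2014).

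We derive the selection rule of the unpenalized sieve, for all $J\to\infty$ with $J\le N^{1-c}$, under the assumptions of Section 3. To our knowledge, no such rule was available for a partially identified sieve likelihood. First-order theory cannot supply it: in the middle range of $J$, likelihood ratios within the identified set tend to one, and the choice is made by terms that vanish.

The conclusion also goes beyond non-identification. Non-identification implies that an estimator fails at *some* truth. Corollary 1 shows that the undersmoothed estimator fails at *every* truth satisfying Assumption 1 with $\mathrm{Cov}(G,Y)\ne0$, including a correct linear logistic model.

## 2 The likelihood along the identified set

Assumption 1 of Section 3 is in force throughout.

### 2.1 The identified set

For $a<b$, let $\nu_{js}$ be the affine function with $\nu_{js}(a)=\lambda_{j0}(s)$ and $\nu_{js}(b)=\lambda_{j1}(s)$. Then $\nu_{11}(z)=z$ and $\sum_s\nu_{js}=1$, and $(\nu,\theta)$ is a smooth reparametrization of $\lambda$. Put
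$$T_\theta(u)=a+(b-a)g(u),\qquad \ell_\nu(z;O)=\sum_j\delta_j\log\nu_{jS_j}(z).$$
Criterion (1) becomes $\sum_i\ell_\nu\{T_\theta(f(G_i));O_i\}$.

Let $m(x)=\Pr(S_1=1\mid G=x)$. Over unrestricted $f$, the population criterion is maximal exactly when $\nu=\nu^*$ and $T_\theta(f)=m$. The second condition says that $f$ equals
$$f_\theta=\log\frac{m-a}{b-m}.$$
Under our constraints, the identified set of the criterion is therefore
$$\Theta=\Big\{(a,b):\ a<b,\ \ \nu^*_{js}(a),\nu^*_{js}(b)\ge c_0\ \ \forall j,s,\ \ g(-M)\le\frac{m(x)-a}{b-a}\le g(M)\ \ \forall x\Big\}.$$
This is a compact convex polygon. All the inequalities are strict on its interior $\Theta^\circ$, which contains $\theta^*$.

Let $\beta(\theta)$ be the population logistic regression coefficients of $g\{f_\theta(G)\}$ on $(1,G)$. Then $\bar\beta=\beta(\theta^*)$.

### 2.2 Local quantities

Members of $\Theta$ differ through the functions
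$$w_\theta=T_\theta'(f_\theta),\qquad e_\theta=w_\theta f_\theta^{(r)},\qquad \kappa_\theta=\frac{T_\theta''(f_\theta)}{w_\theta^2}=\frac1{m-a}-\frac1{b-m}.$$
Here $e_\theta$ governs the spline approximation error, and $\kappa_\theta$ is the curvature of the link.

Write $\mathbb E_x$ for expectation given $G=x$. Let $\ell',\ell'',\ell'''$ be the $z$-derivatives of $\ell_{\nu^*}$ at $z=m(G)$. Define
$$\omega=-\mu\,\mathbb E_x\ell'',\qquad \psi=\ell'/\omega,\qquad\psi_2=\ell''/\omega,$$
$$\sigma^2=\mu\,\mathbb E_x\psi^2,\qquad \chi=\mu\,\mathbb E_x\psi^3,\qquad \gamma_1=\frac{\mathbb E_x\psi\psi_2}{\mathbb E_x\psi^2},\qquad\gamma_2=\frac{\mu\,\mathbb E_x\ell'''}{\omega}.$$
We have $\omega>0$. Also $\sigma>0$, because $\mathbb E_x(\ell'\mid Y=1)-\mathbb E_x(\ell'\mid Y=0)=(b^*-a^*)\omega/\mu\neq0$.

### 2.3 The five terms

Let $\Pi_\infty$ be the $L^2(\mathbb R)$ projection on splines of order $r$ with integer knots, and let $\Pi_\infty^\perp=I-\Pi_\infty$. These splines have an orthonormal basis $\varphi_k=\varphi(\cdot-k)$ with exponential decay, so $\Pi_\infty$ also acts on functions of polynomial growth. Let $\Xi=\sum_k\Xi_k\varphi_k$, with independent standard normal $\Xi_k$. Put
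$$U_1=\Pi_\infty^\perp(x^r/r!),\qquad U_2=\Pi_\infty^\perp(x\,\Xi),\qquad U_3=\Pi_\infty^\perp(\Xi^2),$$
$$\Sigma_{il}=\mathbb E\int_0^1U_iU_l,\qquad V=\sum_k\|\Pi_\infty^\perp(\varphi_0\varphi_k)\|_{L^2}^2 .$$
These constants depend only on $r$. Each $\Sigma_{ii}$ is positive, because on a cell $U_i$ is almost surely a polynomial of degree at least $r$. Since $U_2$ is odd in $\Xi$, $\Sigma_{12}=\Sigma_{23}=0$.

Let $(W_1,W_2,W_3)$ be a Brownian motion on $[0,1]$ with covariance $\Sigma$. Define
$$Q(\theta)=\frac{\Sigma_{11}}2\int\omega e_\theta^2\,dx,\qquad Z_1(\theta)=-\int\omega\sigma e_\theta\,dW_1,$$
$$Z_2(\theta)=\int\omega\sigma^2m'\kappa_\theta\,dW_2,\qquad Z_3(\theta)=\frac12\int\omega\sigma^3\kappa_\theta\,dW_3,$$
$$D(\theta)=\int\omega\Big[\sigma^4\Big(\frac V2-\frac{\Sigma_{33}}8\Big)\kappa_\theta^2+\Big\{\sigma^4\Big(\frac{2\gamma_1+\gamma_2}4\Sigma_{33}+\gamma_1V\Big)+\frac{\chi V}2\Big\}\kappa_\theta\Big]dx .$$
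The function $Q$ is an information-weighted roughness of the logit. The field $Z_i$ is the limit of a form of degree $i$ in the noise, and has smooth paths. The function $D$ is the $\theta$-dependent part of a Bartlett-type correction (compare Lawley, 1956). All five depend only on the law of the observed data.

## 3 Asymptotic analysis

**Assumption 1.** The functions $\mu$ and $f^*$ are infinitely differentiable on $[0,1]$, $\mu>0$, and $f^*$ is not constant. Moreover $a^*<b^*$, all entries of $\lambda^*$ exceed $c_0$, and $\sup|f^*|<M$.

**Assumption 2.** The order $r\ge2$ is fixed, $J\to\infty$, and $J\le N^{1-c}$ for some $c>0$.

The five terms have sizes
$$(A_0,\dots,A_4)=\Big(\frac N{J^{2r}},\ \frac{\sqrt N}{J^r},\ \frac1{\sqrt J},\ \frac J{\sqrt N},\ \frac{J^2}N\Big),\qquad A=\sum_iA_i .$$
In the two theorems we suppose that $A_i/A\to\pi_i$ for each $i$, which always holds along subsequences. Put
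$$\mathbb L=-\pi_0Q+\pi_1Z_1+\pi_2Z_2+\pi_3Z_3+\pi_4D .$$

**Theorem 1.** Under Assumptions 1 and 2,
$$A^{-1}\{\mathrm{pl}(\theta)-\mathrm{pl}(\theta^*)\}\ \Rightarrow\ \mathbb L(\theta)-\mathbb L(\theta^*)$$
in the uniform norm on every compact subset of $\Theta^\circ$.

The next result allows the estimator to reach the boundary of $\Theta$.

**Theorem 2.** Under Assumptions 1 and 2, let $(\hat\lambda,\hat f)$ be feasible and maximize (1) up to $o_P(A)$. Then $\hat\beta=\beta(\hat\theta)+o_P(1)$, and the following hold.

(a) Every weak limit point of $\hat\theta$ is the law of a maximizer of $\mathbb L$ over $\Theta$.

(b) Suppose that $\pi_2+\pi_3>0$, or that $\pi_1>0$ and $\theta\mapsto e_\theta$ is one-to-one on $\Theta$. Then the maximizer $\vartheta$ is almost surely unique, and $(\hat\theta,\hat\beta)\Rightarrow(\vartheta,\beta(\vartheta))$. If also $\pi_0=\pi_4=0$, no value of $\vartheta$ has probability above $1/2$.

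(c) Fix $\theta\in\Theta^\circ$. Suppose that $\pi_2+\pi_3>0$, or that $\pi_1>0$ and $\partial_ae_\theta\not\equiv0$. Then $\theta$ is almost surely not a maximizer of $\mathbb L$.

Both conditions on $e_\theta$ hold automatically when $r=2$.

Away from the transitions, Theorem 2 gives the following phases. The third is empty when $r=2$.

| Number of cells | Size $A$ of the profile | $\hat\theta$ selects |
|---|---|---|
| $J\ll N^{1/(2r)}$ | $NJ^{-2r}\to\infty$ | $\arg\min Q$ |
| $N^{1/(2r)}\ll J\ll N^{1/(2r-1)}$ | $\sqrt NJ^{-r}\to0$ | $\arg\max Z_1$ |
| $N^{1/(2r-1)}\ll J\ll N^{1/3}$ | $J^{-1/2}\to0$ | $\arg\max Z_2$ |
| $N^{1/3}\ll J\ll N^{1/2}$ | $J/\sqrt N\to0$ | $\arg\max Z_3$ |
| $N^{1/2}\ll J\le N^{1-c}$ | $J^2/N\to\infty$ | $\arg\max D$ |

The corollaries below require Assumptions 1 and 2. The first concerns the range of $J$ used by Liu et al. (2024).

**Corollary 1.** Let $\mathrm{Cov}(G,Y)\ne0$ and $N^{1/4}\ll J\ll N^{1/2}$. Then
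$$\lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \Pr(|\hat\beta-\bar\beta|\le t)=0 .$$
If $J^3/N$ converges in $[0,\infty]$, then $\hat\beta$, without rescaling, has a nondegenerate limit law.

**Remark 2.** Theorem 4 of Liu et al. (2024) concludes root-$N$ normality from an assumption that the population criterion is strongly concave. In our setting that assumption cannot hold uniformly in $J$. The expected criterion per observation varies by only $O(J^{-2r})$ among spline approximations to distinct members of $\Theta^\circ$.

When the true logit already belongs to the sieve, there is an exact threshold for consistency.

**Corollary 2.** Let $f^*$ be a polynomial of degree less than $r$, and let $J=O(N^{1/2})$. Then $\hat\theta$ is consistent if and only if $J=o(N^{1/(2r)})$. The same holds for $\hat\beta$ if $\mathrm{Cov}(G,Y)\neq0$.

A flat profile is useful for set estimation. For fixed $z>0$, put $\hat\Theta=\{\theta:\mathrm{pl}(\theta)\ge\max\mathrm{pl}-z\}$.

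**Corollary 3.** If $N^{1/(2r)}\ll J\ll N^{1/2}$, then $\Pr(\theta^*\in\hat\Theta)\to1$, and the Hausdorff distance between $\hat\Theta$ and $\Theta$ tends to zero in probability. If $J\ll N^{1/(2r)}$, all of $\hat\Theta$ lies within $o_P(1)$ of $\arg\min_\Theta Q$. If $J\gg N^{1/2}$, it lies within $o_P(1)$ of $\arg\max_\Theta D$.

## 4 Example

Take one binary surrogate that is always recorded, and put $\kappa_0=(1-2m)/\{m(1-m)\}$. Then
$$\sigma^2=1/\omega=m(1-m)/\mu,\qquad\gamma_1=-\kappa_0,\qquad\gamma_2=2\kappa_0,\qquad\chi=\sigma^4\kappa_0 .$$
In the third phase, which for cubic splines is $N^{1/7}\ll J\ll N^{1/3}$,
$$(\hat a,\hat b)\ \Rightarrow\ \arg\max_{(a,b)\in\Theta}\int_0^1\frac{d}{dx}\log\big[\{m(x)-a\}\{b-m(x)\}\big]\,dW(x),$$
where $W$ is a standard Brownian motion. This law is the same for every design density and every order $r\ge3$.

In the last phase the estimator maximizes
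$$D(\theta)=\int\sigma^2\big\{(V/2-\Sigma_{33}/8)\kappa_\theta^2-(V/2)\kappa_0\kappa_\theta\big\}.$$
This function is never constant on $\Theta$. If $4V\ne\Sigma_{33}$, then $\partial_a\partial_bD\neq0$. Otherwise $V>0$, and constancy would give $\int(1-2m)\mu^{-1}(m-a)^{-k}=0$ for all $k\ge2$. Polynomial approximation would then give $\int(1-2m)^2/\mu=0$, which is impossible for nonconstant $m$.

## 5 Discussion

In this model, the point estimate is chosen by the sieve. Few knots act as a roughness penalty, a moderate number leaves the choice to noise, and many knots leave it to a higher-order bias of the likelihood. With an undersmoothed sieve in the middle range, the set $\hat\Theta$ is a valid summary of what the criterion can learn.

Our results have several limits. They concern global maximizers, and the limit laws depend on $c_0$ and $M$ through $\Theta$. They do not cover continuous surrogates, a vanishing labeled fraction, or natural spline boundary conditions. They also require a scalar covariate. The simulations of Liu et al. (2024) use an additive logit in four covariates with fixed spline dimension. Additivity is a further restriction that can identify $\theta$, so those simulations do not conflict with our theorems.

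## Appendix: Proofs

We expand the derivative of the profile likelihood in $\theta$. The score equations remove its large terms, and what remains is a polynomial of degree four in the noise.

### A.1 Notation and preliminary bounds

Let $h=1/J$, and let $I_0,\dots,I_{J-1}$ be the cells. Write $P_N$ and $P$ for the empirical and true laws of $(G,O)$. Put
$$\epsilon=(Nh)^{-1/2},\qquad\alpha=\epsilon+h^r,\qquad\tau=h^r+h\epsilon+\epsilon^2,\qquad\rho=h+\epsilon^2 .$$
The notation $\tilde O$ hides constants and powers of $\log J$. Since $r\ge2$,
$$\alpha^2+h\alpha\lesssim\tau\lesssim\rho,\qquad A\asymp\sqrt N\tau+N\tau^2,\qquad N\rho\alpha\tau\lesssim(h^{1/2}+\epsilon)A.\tag{A1}$$
By Assumption 2, $\tilde O(N\rho\alpha\tau)=o(A)$ and $A=o(N)$.

For $q$ continuously differentiable on each cell, put
$$\|q\|_k=\sup_{I_k}|q|+h\sup_{I_k}|q'|,\qquad\|q\|=\max_k\|q\|_k .$$
If $q$ also depends on $O$, we maximize over its finitely many values. These norms are submultiplicative. On piecewise polynomials of bounded degree they are equivalent to the sup norm. Remainders that are functions are always measured in $\|\cdot\|$. A function is called *smooth* if each of its derivatives is bounded uniformly in $N$ and the parameters.

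On each cell, the $r$ active B-splines are nonnegative, sum to one, and form a basis of the polynomials of degree less than $r$. After rescaling, only finitely many such bases occur. Hence
$$\text{for }s\in\mathbb S,\text{ the largest absolute coefficient active on }I_k\text{ is }\asymp\sup_{I_k}|s|.\tag{A2}$$

Let $\Pi$ be the $L^2[0,1]$ projection on $\mathbb S$, with kernel $K$, and let $\Pi^\perp=I-\Pi$. Define
$$\Gamma q(x)=h^{-1}\int K(x,y)(x-y)q(y)\,dy,\qquad B_J=h^{-r}\Pi^\perp(x^r/r!).$$
For $s\in\mathbb S$ we have $\Gamma s=h^{-1}\Pi^\perp(xs)$.

**Lemma A1.** The kernel satisfies $|K|+h|\partial_xK|\le Ch^{-1}\exp(-c|x-y|/h)$. The operators $\Pi$ and $\Gamma$ are bounded in $\|\cdot\|$, and their commutators with a smooth multiplier have norm $O(h)$. Also $\|B_J\|=O(1)$, and for smooth $F$ and $s\in\mathbb S$,
$$\Pi^\perp F=h^rF^{(r)}B_J+O(h^{r+1}),\qquad\Pi^\perp(Fs)=hF'\,\Gamma s+O(h^2\|s\|).\tag{A3}$$
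After rescaling to unit cells, $K$ converges to the kernel of $\Pi_\infty$ as the distance to the endpoints grows.

The first expansion in (A3) is a version of the result of Barrow and Smith (1978).

*Proof.* By (A2), $h^{-1}$ times the B-spline Gram matrix is banded, with spectrum in a fixed compact subset of $(0,\infty)$. The entries of the inverse of such a matrix decay exponentially away from the diagonal (Demko et al., 1984). This gives the kernel bound and the boundedness claims.

For the commutators and (A3), expand $F(y)$ about $x$ inside the kernel integral. Then use the fact that $K$ reproduces $\mathbb S$, which contains the polynomials of degree less than $r$.

For the last claim, let $K_J$ and $K_\infty$ be the kernels for unit cells on $[0,J]$ and on $\mathbb R$. Extend $K_J(y,\cdot)$ to a spline $\tilde K$ on $\mathbb R$ using only the integer-knot B-splines that meet $(0,J)$. The two reproducing properties give
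$$K_J(x,y)-K_\infty(x,y)=\int_{\mathbb R\setminus[0,J]}\tilde K(z)K_\infty(x,z)\,dz .$$
The right side is exponentially small in the distance from $x$ to the endpoints. ∎

**Lemma A2.** On an event $\mathcal E_N$ of probability tending to one, for all $k$ and $q$,
$$|(P_N-P)(q1_{I_k})|\le Ch\epsilon(\log J)\|q\|_k .\tag{A4}$$

*Proof.* Fix $k$ and a value $o$. The number of observations with $G\in I_k$ and $O=o$ is binomial with mean $O(Nh)$. Apply Bernstein's inequality to this count, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on it. This gives
$$\sup_x|(P_N-P)\{O=o,\ G\in I_k,\ G\le x\}|\le Ch\epsilon\log J$$
outside an event of probability $C\exp(-c\log^2J)$. Take a union bound over $k$ and $o$, and integrate by parts. ∎

Sections A.2 and A.3 are deterministic on $\mathcal E_N$, for large $N$.

### A.2 Localization

**Lemma A3.** Any feasible sequence that maximizes (1) up to $o(N)$ satisfies $\hat\nu\to\nu^*$, $\mathrm{dist}(\hat\theta,\Theta)\to0$ and $\hat\beta-\beta(\hat\theta)\to0$. Uniformly for $\theta$ in a compact subset of $\Theta^\circ$, the point $(\nu^*,\theta,\Pi f_\theta)$ is such a sequence.

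*Proof.* Feasible $f$ have bounded $\|f\|$. By (A4), $\mathcal C/N$ is therefore uniformly within $o(1)$ of its expectation. By (A2) and (A3), the stated points are feasible, and their expected criterion tends to the unrestricted maximum. This proves the second claim.

It also shows that, along any near-maximizing sequence, the Kullback–Leibler divergence tends to zero for each surrogate. So each fitted curve $\hat p_{js}(x)$ for $\Pr(S_j=s\mid G=x)$ converges in $L^2$ to $p_{js}=\nu^*_{js}(m)$. In particular, $\hat m=T_{\hat\theta}(\hat f)\to m$ in $L^2$.

Since $m$ is not constant, $\hat b-\hat a$ stays away from zero and $\hat\nu$ is bounded. The convergence $\hat\nu_{js}(\hat m)\to\nu_{js}^*(m)$ then forces $\hat\nu\to\nu^*$. Passing to the limit in the constraints on $\hat\lambda$ and in $T_{\hat\theta}(-M)\le\hat m\le T_{\hat\theta}(M)$ shows that all limit points of $\hat\theta$ lie in $\Theta$.

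Finally, by (A4),
$$P_N\{\delta_j(1,G)\hat Y_j\}=\Pr(\delta_j=1)\,P\Big\{(1,G)\,g(\hat f)\sum_s\hat\lambda_{j1}(s)\frac{p_{js}}{\hat p_{js}}\Big\}+o(1).$$
In $L^2$, the sum over $s$ tends to 1 and $g(\hat f)-g(f_{\hat\theta})$ tends to 0. Strict concavity of the logistic criterion gives $\hat\beta_j-\beta(\hat\theta)\to0$. ∎

Let $\mathcal T=\mathcal V\times\Theta^+$, where $\mathcal V$ is a small closed ball about $\nu^*$ and $\Theta^+$ is a small compact convex neighborhood of $\Theta$. On the union of the intervals $[a,b]$ with $\theta\in\Theta^+$, the function $z\mapsto\mathbb E_x\ell_\nu(z;O)$ has second derivative between two negative constants. By the implicit function theorem, its maximizer $m_\nu(x)$ is smooth in $(x,\nu)$, and $m_{\nu^*}=m$.

For $t=(\nu,\theta)$ put $f_t=T_\theta^{-1}(m_\nu)$. We take $\mathcal T$ small enough that $\sup|f_t|\le M+1/2$. All quantities of Sections 2.2 and 2.3 extend smoothly to $\mathcal T$ on replacing $(\nu^*,m)$ by $(\nu,m_\nu)$. In particular, $\mathbb E_x\psi=0$ for every $\nu$. Define the relaxed profile
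$$L(t)=\max_{f\in\mathbb S(M+1)}\mathcal C(t,f).$$

**Lemma A4.** Uniformly in $t\in\mathcal T$, every maximizer $\hat f_t$ in $L(t)$ satisfies $\|\hat f_t-f_t\|=\tilde O(\alpha)$.

*Proof.* We use the hole-filling argument of Widman (1971). Put $f^\circ=\Pi f_t\in\mathbb S(M+1)$ and $\bar\alpha=\alpha\log J$. For $f\in\mathbb S(M+1)$, let $n_k(f)=\sup_{I_k}|f-f^\circ|$ and
$$\Phi_k(f)=h^{-1}P_N\big[\{\ell_\nu(T_\theta(f^\circ))-\ell_\nu(T_\theta(f))\}1_{I_k}\big].$$
By strong concavity, the population version of $\Phi_k$ lies between $cn_k^2-Ch^{2r}$ and $Cn_k^2+Ch^{2r}$. By (A4), $\Phi_k$ differs from it by at most $C\bar\alpha n_k$. Thus
$$cn_k(f)^2-C\bar\alpha^2\le\Phi_k(f)\le Cn_k(f)^2+C\bar\alpha^2 .$$

Fix $k_0$. Let $\mathcal B_j=\{k:|k-k_0|\le jr\}$ and $E_j=\sum_{k\in\mathcal B_j}n_k(\hat f_t)^2$. Replace each coefficient of $\hat f_t$ that is active on $\mathcal B_j$ by the corresponding coefficient of $f^\circ$. The result $\tilde f$ lies in $\mathbb S(M+1)$. It equals $f^\circ$ on $\mathcal B_j$ and $\hat f_t$ outside $\mathcal B_{j+1}$. By (A2), $n_k(\tilde f)\le Cn_k(\hat f_t)$ for all $k$.

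Maximality gives $\sum_{\mathcal B_{j+1}}\Phi_k(\hat f_t)\le\sum_{\mathcal B_{j+1}}\Phi_k(\tilde f)$. Hence, for some $C>1$,
$$E_{j+1}\le C(E_{j+1}-E_j)+C(j+1)\bar\alpha^2 .$$
Equivalently, $E_j\le(1-1/C)E_{j+1}+(j+1)\bar\alpha^2$. The sequence $E_j$ is bounded in $j$, so iteration gives $E_0=O(\bar\alpha^2)$. Since $k_0$ is arbitrary, (A3) completes the proof. ∎

By (A2), each coefficient of $\hat f_t$ is within $o(1)$ of a value of $f_t$. So $\hat f_t$ is interior to $\mathbb S(M+1)$ and solves the score equations. It also follows that, for each compact $\mathcal K\subset\Theta^\circ$, there is a neighborhood of $\nu^*$ such that
$$(\nu,\theta,\hat f_{(\nu,\theta)})\text{ is feasible for all }\nu\text{ in this neighborhood and all }\theta\in\mathcal K.\tag{A5}$$

### A.3 Expansion of the profile score

Let $\eta$ and $\eta_2$ be the piecewise polynomials of degree at most $4r$, with no continuity imposed, that satisfy
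$$\int\eta q=(P_N-P)(\psi q),\qquad\int\eta_2q=(P_N-P)(\psi_2q)$$
for all such piecewise polynomials $q$. Put
$$\xi=\Pi\eta,\qquad\zeta=\Pi^\perp\eta,\qquad H=\eta_2\xi+\kappa\xi\zeta+\tfrac12(\gamma_2-\kappa)\xi^2 .$$
The functions $\eta,\eta_2,\xi,\zeta$ do not depend on $\theta$, and they are $\tilde O(\epsilon)$ by (A4).

A dot denotes differentiation along a line in $\theta$, at unit speed and with $\nu$ fixed. We drop the subscripts $t$, $\nu$ and $\theta$.

**Lemma A5.** Along each such line, $L$ is Lipschitz. Almost everywhere on the line, and uniformly over $\mathcal T$,
$$\begin{aligned}\frac{\dot L}N={}&-h^{2r}\!\int\omega e\dot eB_J^2-h^r\!\int\omega\dot e\,\zeta B_J+h\!\int\omega\dot\kappa m'\,\zeta\,\Gamma\xi+\frac12\int\omega\dot\kappa\,\zeta\,\Pi^\perp(\xi^2)\\&+\int\omega\Big[\dot\kappa H\big\{\tfrac12\Pi^\perp(\xi^2)+\Pi(\xi\zeta)\big\}+F_3\,\zeta\xi^3\Big]+\tilde O(\rho\alpha\tau),\end{aligned}\tag{A6}$$
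where $F_3$ is a nonrandom smooth function of $(x,t)$.

*Proof.* **Step 1: an exact identity.** Define
$$\mathcal R(q)=P_N\big[\partial_z\ell_\nu\{T(\hat f)\}\,T'(\hat f)\,q/w\big].$$
The score equations say that $\mathcal R(ws)=0$ for all $s\in\mathbb S$.

The function $L$ is a maximum of smooth functions over a fixed compact set. It is therefore Lipschitz, and where it is differentiable its derivative equals that of $\mathcal C$ at any maximizer. With $\phi=\dot T/T'$, this gives
$$\dot L/N=\mathcal R\{w\phi(\hat f)\}=\mathcal R\{w\,\Pi^\perp\phi(\hat f)\}.\tag{A7}$$

**Step 2: the functional $\mathcal R$.** Put $v=\hat f-\Pi f$, $d=\hat f-f=v-\Pi^\perp f$, and $u=\Pi(wv)$. By Lemmas A1 and A4, all three are $\tilde O(\alpha)$, and $wv=u+\tilde O(h\alpha)$. Taylor's formula and (A3) give
$$\Delta:=T(\hat f)-m=u-h^reB_J+\tfrac12\kappa u^2+\tilde O(\rho\alpha),\qquad T'(\hat f)/w=1+\kappa u+\tilde O(\rho).$$
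Split $P_N=P+(P_N-P)$. For the two parts use, respectively,
$$\mu\,\mathbb E_x\partial_z\ell_\nu(m+\Delta)=\omega(-\Delta+\tfrac12\gamma_2\Delta^2)+\tilde O(\alpha^3),\qquad\partial_z\ell_\nu(m+\Delta)=\omega(\psi+\psi_2u)+\tilde O(\rho).$$
With (A4), these show that $\mathcal R(q1_{I_k})=\tilde O(h\alpha)\|q\|_k$ for every $q$.

Now let $F$ be smooth and let $q$ be a polynomial of degree at most $3r$. In the $(P_N-P)$ part, replace the smooth factors by constants on the cell, apply the definitions of $\eta$ and $\eta_2$, and restore the factors. This costs $\tilde O(h^2\epsilon)\|q\|_k$. Hence
$$\mathcal R(Fq1_{I_k})=\int_{I_k}\omega RFq+\tilde O(h\rho\alpha)\|q\|_k,\tag{A8}$$
where
$$R=\eta-u+h^reB_J+\eta_2u+\kappa u(\eta-u)+\tfrac12(\gamma_2-\kappa)u^2 .$$

**Step 3: solving the score equations.** Apply (A8) to $\mathcal R\{wK(x,\cdot)\}=0$ and sum over cells. This gives $\Pi(\omega wR)=\tilde O(\rho\alpha)$. Since $R=\tilde O(\alpha)$, the commutator bound gives $\Pi R=\tilde O(\rho\alpha)$.

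Because $\Pi B_J=0$, we have $\Pi(eB_J)=O(h)$. It follows first that $u=\xi+\tilde O(\alpha^2+\rho\alpha)$. The quadratic terms of $R$ therefore equal $H+\tilde O(\rho\alpha)$. Substituting again,
$$u=\xi+\Pi H+\tilde O(\rho\alpha),\qquad R=\zeta+h^reB_J+\Pi^\perp H+\tilde O(\rho\alpha).\tag{A9}$$

**Step 4: the argument of $\mathcal R$ in (A7).** Let $\phi_i$ be the $i$th derivative of $\phi$, evaluated at $f(x)$. Differentiating $T(f)=m$ along the line gives $\dot f=-\phi_0$. Using $\dot T=\phi T'$, we then find
$$\dot w=\phi_1w,\qquad\dot\kappa=\phi_2/w,\qquad\dot e=-w\{\phi_0^{(r)}-\phi_1f^{(r)}\},\tag{A10}$$
where superscripts are derivatives in $x$. Since $\alpha h^r+\alpha^4\lesssim\rho\tau$,
$$\phi(\hat f)=\phi_0+\phi_1(v-\Pi^\perp f)+\tfrac12\phi_2v^2+\tfrac16\phi_3v^3+\tilde O(\rho\tau).$$
Apply $w\Pi^\perp$, and use Lemma A1, (A10) and $wf'=m'$. With $F_3=\phi_3/(6w^2)$,
$$w\Pi^\perp\phi(\hat f)=-h^r\dot eB_J+h\dot\kappa m'\,\Gamma u+\tfrac12\dot\kappa\,\Pi^\perp(u^2)+F_3\Pi^\perp(u^3)+\tilde O(\rho\tau).$$
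By (A9), this equals $\Psi+\tilde O(\rho\tau)$, where
$$\Psi=-h^r\dot eB_J+h\dot\kappa m'\,\Gamma\xi+\tfrac12\dot\kappa\,\Pi^\perp(\xi^2)+\dot\kappa\,\Pi^\perp(\xi\,\Pi H)+F_3\Pi^\perp(\xi^3).$$

**Step 5: multiplying out.** Each term of $\Psi$ is a smooth function times a piecewise polynomial of degree at most $3r$ and size $\tilde O(\tau)$. Steps 1 to 4 therefore give
$$\dot L/N=\int\omega\,(\zeta+h^reB_J+\Pi^\perp H)\,\Psi+\tilde O(\rho\alpha\tau).$$
Keep all products involving $\zeta$, the product of the two $B_J$ terms, and the product of $\Pi^\perp H$ with $\Pi^\perp(\xi^2)$. The remaining products are
$$\tilde O(h^{r+1}\epsilon+h^r\epsilon^2+h\epsilon^3+\epsilon^5)=\tilde O(\rho\alpha\tau).$$
In the terms of degree four, move the projections using self-adjointness. The commutators cost $\tilde O(h\epsilon^4)$, and (A6) follows. ∎

### A.4 Limits of the terms

**Lemma A6.** The process $\mathbb L_N(\nu,\theta)=\{L(\nu,\theta)-L(\nu,\theta^*)\}/A$ is asymptotically tight in $C(\mathcal T)$. If $A_i/A\to\pi_i$ for each $i$, then $\mathbb L_N(\nu^*,\cdot)\Rightarrow\mathbb L-\mathbb L(\theta^*)$ in $C(\Theta^+)$.

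*Proof.* By Lemma A1, $N$ times the first term of (A6) is $-A_0\{\dot Q+o(1)\}$, uniformly in $t$. We study the other explicit terms conditionally on $G_1,\dots,G_N$. We may take any sequence of designs for which (A4) holds for functions of $G$ alone. Such designs have probability tending to one, so the conclusions also hold unconditionally.

**Step 1: independent cells.** Since $\mathbb E_x\psi_2=-1/\mu$, split $\eta_2=\eta_2^c+\eta_2^G$ according to $\psi_2=(\psi_2+1/\mu)-1/\mu$. The part $\eta_2^G$ is now nonrandom, free of $t$, and $\tilde O(\epsilon)$. We set it aside until Step 3.

Rescale $I_k$ to $[0,1]$, and let $X_k$ collect the Legendre coefficients of $(\eta,\eta_2^c)/\epsilon$ on that cell. Each coordinate is $(Nh)^{-1/2}$ times a sum of $O(Nh)$ bounded, independent, centered variables. The $X_k$ are therefore independent and centered. They and their $\nu$-derivatives have bounded moments of every order. Their cumulants of order $j$ are $O(\epsilon^{j-2})$.

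Let $X(q)$ and $X^c(q)$ be the integrals of the rescaled $\eta/\epsilon$ and $\eta_2^c/\epsilon$ against a fixed polynomial $q$ of degree at most $4r$. By (A4), with coefficients evaluated at $kh$,
$$\begin{aligned}\mathbb E\,X(q_1)X(q_2)&=\sigma^2\textstyle\int q_1q_2+\tilde O(h+\epsilon),\\ \mathbb E\,X^c(q_1)X(q_2)&=\gamma_1\sigma^2\textstyle\int q_1q_2+\tilde O(h+\epsilon),\\ \mathbb E\,X(q_1)X(q_2)X(q_3)&=\epsilon\big\{\chi\textstyle\int q_1q_2q_3+\tilde O(h+\epsilon)\big\}.\end{aligned}\tag{A11}$$

**Step 2: fluctuations.** An integral in (A6) of degree $j$ in the noise equals $h\epsilon^j\sum_k\Lambda_k$, where $\Lambda_k$ is the contribution of $I_k$. By Lemma A1, $\Lambda_k$ is a homogeneous polynomial in the $X$'s. The coefficient of a monomial involving cells $k_1,\dots,k_j$ is $O\{\exp(-c\max_i|k_i-k|)\}$.

By the Efron–Stein inequality, $h^{1/2}\sum_k(\Lambda_k-\mathbb E\Lambda_k)$ has bounded variance, and so does each of its $t$-derivatives. Its Sobolev norms on $\mathcal T$ are thus bounded in probability, so it is tight in $C(\mathcal T)$. After multiplication by $N$ and the prefactors in (A6), the fluctuations of degrees 1 to 4 have scales $A_1$, $A_2$, $A_3$ and $h^{1/2}A_4$. The last is $o(A)$.

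Deleting the monomials with $\max_i|k_i-k|>n$ changes the normalized sum by a variable of variance $O\{\exp(-cn)\}$. The remaining summands are $2n$-dependent, with bounded fourth moments. The central limit theorem for finitely dependent arrays, followed by $n\to\infty$, gives joint asymptotic normality, provided the covariances converge.

To see that they do, let $kh\to x\in(0,1)$. By Lemma A1, (A11) and the cumulant bounds, the coefficients and moments near cell $k$ converge to those of a Gaussian model on $\mathbb R$. In that model, in units of $\epsilon$:

- $\xi=\sigma(x)\Xi$;
- $\zeta$ is independent of $\xi$, and its covariance is $\sigma^2(x)$ times the projection on the piecewise polynomials of degree at most $4r$ that are orthogonal to the splines;
- $\eta_2^c-\gamma_1\eta$ is centered and independent of $\eta$.

The forms of degrees $i=1,2,3$ become multiples of $\sigma^{i-1}\int\zeta U_i$. The projection just described fixes each $U_l$. Conditioning on $\Xi$ therefore gives
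$$\sum_{k\in\mathbb Z}\mathbb E\Big[\int_0^1\zeta U_i\int_k^{k+1}\zeta U_l\Big]=\sigma^2\Sigma_{il}.$$
By bounded convergence in $x$, the three centered forms at $\nu^*$, divided by their scales, converge jointly to $(\dot Z_1,\dot Z_2,\dot Z_3)$.

**Step 3: means.** All estimates in this step are uniform in $t$. The linear term has mean zero.

For the quadratic term, $\xi$ and $\zeta$ would be exactly uncorrelated if the covariance of $\eta$ were a constant multiple of the identity. By (A11) and the exponential decay, $\mathbb E\Lambda_k=\tilde O(h+\epsilon)$. The contribution to $\dot L$ is $Nh\epsilon^2\,\tilde O(h+\epsilon)=\tilde O(h+\epsilon)$. This is $o(A)$, because $h+\epsilon=h^{1/2}(A_2+A_3)$.

For the cubic term, in unit-cell coordinates and away from the endpoints, $\int\zeta\,\Pi^\perp(\xi^2)$ has the limiting form
$$\sum_{k,l}\langle\eta,\varphi_k\rangle\langle\eta,\varphi_l\rangle\langle\eta,\Pi_\infty^\perp(\varphi_k\varphi_l)\rangle .$$
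By (A11), its mean per cell, in units of $\epsilon^3$, is
$$\epsilon\Big\{\chi\sum_l\int\varphi_0\varphi_l\,\Pi_\infty^\perp(\varphi_0\varphi_l)+o(1)\Big\}=\epsilon\{\chi V+o(1)\}.$$
In every cell the mean is $O(\epsilon)$. Since $N\epsilon^4=A_4$, the contribution to $\dot L$ is
$$A_4\Big\{\frac V2\int\omega\chi\dot\kappa+o(1)\Big\}.\tag{A12}$$

In the quartic term, $\eta_2^G$ multiplies a cubic form in the $X$'s. That part has mean $\tilde O(\epsilon^5)$ and, by Step 2, fluctuation $\tilde O(\epsilon^4h^{1/2})$, so it is negligible. The mean of the rest can be computed in the Gaussian model, where
$$H=\{\gamma_1+\tfrac12(\gamma_2-\kappa)\}\xi^2+(\gamma_1+\kappa)\xi\zeta+(\eta_2^c-\gamma_1\eta)\xi .$$
Terms that are odd in $\zeta$ or in $\eta_2^c-\gamma_1\eta$ have mean zero. By invariance under integer shifts,
$$\mathbb E\int_0^1\xi^2\,\Pi_\infty^\perp(\xi^2)=\sigma^4\Sigma_{33},\qquad\mathbb E\int_0^1\xi\zeta\,\Pi_\infty(\xi\zeta)=\mathbb E\langle\xi\zeta,\varphi_0\rangle^2=\sigma^4V .$$
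The contribution to $\dot L$ is therefore
$$A_4\Big[\int\omega\sigma^4\dot\kappa\Big\{\frac{2\gamma_1+\gamma_2-\kappa}4\Sigma_{33}+(\gamma_1+\kappa)V\Big\}+o(1)\Big].\tag{A13}$$
The sum of (A12) and (A13) is $A_4\{\dot D+o(1)\}$.

Now integrate (A6) along the segment from $\theta^*$ to $\theta$. Its explicit terms are linear in the direction of the segment, and its remainder is $o(A/N)$ by (A1). This proves the lemma. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** Let $\mathcal K\subset\Theta^\circ$ be compact and contain $\theta^*$. Let $\hat\nu_\theta$ be the $\nu$-component of a point attaining $\mathrm{pl}(\theta)$. By Lemma A3, $\hat\nu_\theta\to\nu^*$ in probability, uniformly on $\mathcal K$.

By (A5), with probability tending to one, $\mathrm{pl}(\theta)=L(\hat\nu_\theta,\theta)\ge L(\hat\nu_{\theta'},\theta)$ for all $\theta,\theta'\in\mathcal K$. Hence
$$\mathbb L_N(\hat\nu_{\theta^*},\theta)\le A^{-1}\{\mathrm{pl}(\theta)-\mathrm{pl}(\theta^*)\}\le\mathbb L_N(\hat\nu_\theta,\theta).$$
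By Lemma A6, both bounds equal $\mathbb L_N(\nu^*,\theta)+o_P(1)$ uniformly, and the theorem follows. ∎

**Proof of Theorem 2.** Lemma A3 gives the claim about $\hat\beta$. It also shows that $(\hat\nu,\hat\theta)\in\mathcal T$ with probability tending to one.

(a) For compact $\mathcal K\subset\Theta^\circ$, (A5) gives
$$L(\hat\nu,\hat\theta)\ge\mathcal C(\hat\lambda,\hat f)\ge\sup_{\theta\in\mathcal K}L(\hat\nu,\theta)-o_P(A).$$
By Lemma A6, $\mathbb L_N(\nu^*,\hat\theta)\ge\sup_{\mathcal K}\mathbb L_N(\nu^*,\cdot)-o_P(1)$. The pair $(\hat\theta,\mathbb L_N(\nu^*,\cdot))$ is tight. Any weak limit point $(\vartheta,\mathbb L-\mathbb L(\theta^*))$ thus satisfies $\vartheta\in\Theta$ and $\mathbb L(\vartheta)\ge\sup_{\mathcal K}\mathbb L$ almost surely. Let $\mathcal K$ increase to $\Theta^\circ$, which is dense in $\Theta$.

(b) A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all its increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). We verify this condition.

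For $\theta\ne\theta'$, the difference $\kappa_\theta-\kappa_{\theta'}$ is a nonzero rational function of $m$, since the poles of $\kappa_\theta$ are $a$ and $b$. It therefore cannot vanish on an interval where $m'\ne0$. So the increments of $Z_2$ and $Z_3$ have positive variance. The same holds for $Z_1$ when $\theta\mapsto e_\theta$ is one-to-one.

If $\pi_2>0$, the condition follows because $Z_2$ is independent of $(Z_1,Z_3)$. If $\pi_2=0$, the inequality $A_1A_3\le A_2^2$ gives $\pi_1\pi_3=0$, so only one field is present and the condition again holds. Convergence now follows from (a).

When $\pi_0=\pi_4=0$, the field is centered. For any $\theta'\ne\theta$, we then have $\Pr(\vartheta=\theta)\le\Pr\{\mathbb L(\theta)\ge\mathbb L(\theta')\}=1/2$.

(c) We have $\partial_a\kappa_\theta=(m-a)^{-2}>0$. The case distinction in (b) shows that $\partial_a\mathbb L(\theta)$ is Gaussian with positive variance. It is almost surely nonzero, so the interior point $\theta$ is not a maximizer.

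Finally, when $r=2$ we have $e_\theta=m''-\kappa_\theta(m')^2$, so both conditions on $e_\theta$ hold. ∎

**Proof of Corollary 1.** The logistic score equations show that $\beta(\theta)$ determines the mean of $g\{f_\theta(G)\}$ and its covariance with $G$. These equal
$$\frac{\mathbb E\,m(G)-a}{b-a}\qquad\text{and}\qquad\frac{b^*-a^*}{b-a}\,\mathrm{Cov}(G,Y).$$
So the continuous map $\theta\mapsto\beta(\theta)$ is one-to-one.

In the stated range, every limit of the weights has $\pi_0=\pi_4=0$, and also $\pi_1=0$ if $r\ge3$. Parts (b) and (c) of Theorem 2 therefore apply along any subsequence on which the weights converge. Each resulting limit law of $\hat\beta$ is nondegenerate and has no atom at $\bar\beta$.

If the first claim failed, there would be a subsequence and radii $t_N\downarrow0$ along which $\Pr(|\hat\beta-\bar\beta|\le t_N)$ stays away from zero. A further subsequence would have a limit law with an atom at $\bar\beta$, a contradiction.

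For the second claim, note that $A_3/A_2=(J^3/N)^{1/2}$, and that $A_1/A_2=(N/J^3)^{1/2}$ when $r=2$. The weights thus converge whenever $J^3/N$ does. ∎

**Proof of Corollary 2.** We have $Q\ge0$ and $Q(\theta^*)=0$. If $Q(\theta)=0$, then $f_\theta$ is a nonconstant polynomial, and $T_\theta(f_\theta)=T_{\theta^*}(f^*)$ extends to an identity of meromorphic functions on $\mathbb C$. A nonconstant polynomial maps onto $\mathbb C$, and $g$ takes every complex value except 0 and 1. The left side therefore omits exactly $a$ and $b$, and the right side omits exactly $a^*$ and $b^*$. Hence $\theta=\theta^*$, and Theorem 2(a) gives consistency when $J=o(N^{1/(2r)})$.

Otherwise, pass to a subsequence on which $A_1$ and $A_3$ are bounded and the weights converge. Since $A_0=A_1^2$ and $A_4=A_3^2$, we have $\pi_1+\pi_2+\pi_3>0$. In the direction of $a$, $\phi(u)=\{1+\exp(-u)\}/(b-a)$, so (A10) gives
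$$\partial_ae_{\theta^*}=-\frac{w_{\theta^*}}{b^*-a^*}\,\{\exp(-f^*)\}^{(r)} .$$
This is not identically zero, because $\exp(-f^*)$ is not a polynomial. Parts (a) and (c) of Theorem 2 rule out consistency. The statement for $\hat\beta$ follows because $\theta\mapsto\beta(\theta)$ is continuous and one-to-one. ∎

**Proof of Corollary 3.** By Lemma A3, all of $\hat\Theta$ lies within $o_P(1)$ of $\Theta$. For $\theta$ in a compact subset of $\Theta^\circ$, (A5) and Lemma A6 give, uniformly,
$$\mathrm{pl}(\theta)\ge L(\hat\nu,\theta)\ge L(\hat\nu,\hat\theta)-O_P(A)\ge\max\mathrm{pl}-O_P(A).$$
In the middle range $A\to0$, so $\hat\Theta$ contains that compact set with probability tending to one. This proves the first statement.

In the two outer ranges $A\to\infty$, so every point of $\hat\Theta$ maximizes the criterion up to $o(A)$. Apply Theorem 2(a) to a point of $\hat\Theta$ farthest from $\arg\min_\Theta Q$ or from $\arg\max_\Theta D$, respectively. ∎
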